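# Tight Log-Squared Regret for Contextual Combinatorial Semi-Bandits under Self-Bounding Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Schneider, Aleksić and Kuhn (2025) obtain polylogarithmic regret for contextual combinatorial semi-bandits from a self-bounding constraint. We determine how far such a guarantee can be improved. With $K$ arms, actions of at most $m$ arms, context dimension $d$ and gap $\Delta$, every algorithm has worst-case regret $\Omega(mKd\min\{d,\ln T\}\ln T/\Delta)$ under this constraint. A variant of Follow-the-Regularized-Leader with the Shannon entropy matches the bound when $d\ge\ln T$. The second logarithm, which is absent without contexts, is therefore necessary. The lower bound concerns pseudo-regret against an oblivious adversary. For adversarially robust algorithms, it already holds when the optimal action never changes and the gaps fluctuate by a relative amount $\mathcal O(\sqrt{\ln T/d})$. We also prove that robust algorithms incur $\Omega(\sqrt m\,Kd\ln T/\Delta)$ regret on stationary instances with independent arms.

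## 1 Introduction

A platform that fills $m$ slots from a catalogue of $K$ items, sees a feature vector for each visitor, and records the outcome of every displayed item faces a *contextual combinatorial semi-bandit* problem. Li et al. (2025) give a best-of-both-worlds (BOBW) algorithm for it, based on Follow-the-Regularized-Leader (FTRL) with the Shannon entropy. Its regret is $\widetilde{\mathcal O}(\sqrt T)$ against an oblivious adversary. In the stochastic regime with well-conditioned contexts, it is $\mathcal O(m^{3/2}Kd\ln^3T/\Delta)$. The authors single out the logarithmic overhead of the regularizer and the dependence on $m$ as directions for improvement.

Their stochastic analysis uses one property of the environment, the *self-bounding constraint*: up to a corruption term, the regret is at least $\Delta$ times the number of suboptimal rounds. Without contexts, this property yields $\mathcal O(\ln T)$ regret (Zimmert et al., 2019; Zimmert and Seldin, 2021). One might expect a better regularizer to do the same here. We show that no algorithm can, unless it pays a second factor of $d$.

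**Challenges.** A lower bound with two logarithms must overcome two obstacles.

- **An Oblivious Adversary Cannot Hide a Change.** A learner may detect that the losses have changed long before it can locate the change, and then switch to a robust mode. An oblivious adversary does not know which direction is being monitored. We therefore mix harmful changes with harmless ones that look alike.
- **The Learner Knows the Contexts.** Whether a change is harmful depends on the context distribution. The learner knows this distribution and explores adaptively, so the two kinds of change must look alike to every exploration strategy.

**Contributions.** We prove three results.

- **A Log-Squared Lower Bound.** The regret under the self-bounding constraint is $\Omega(mKd\min\{d,\ln T\}\ln T/\Delta)$. We also give the corresponding corruption term and a version for $m$-sets (Sec. 2).
- **A Matching Algorithm.** For a known context distribution, Shannon-entropy FTRL attains $\mathcal O(mKd\ln^2T/\Delta)$. Thus, for $d\ge\ln T$, the bound of Li et al. can be improved by a factor $\sqrt m\ln T$, and by no more under this constraint (Sec. 3).
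- **A Polynomial Price for Independent Arms.** On stationary instances with independent arms, robustness to oblivious adversaries forces a factor $\sqrt m$ that purely stochastic algorithms avoid (Sec. 4).

### 1.1 Related Work

Three lines of research are relevant.

**(i) BOBW Algorithms with Linear Contexts.** The adversarial model is due to Neu and Olkhovskaya (2020), and its combinatorial version to Zierahn et al. (2023). Kuroki et al. (2024) give BOBW algorithms for $m=1$. Their Shannon-entropy bound has three logarithms, while their single-logarithm bound is quadratic in $d$. Kato and Ito (2025) note that exact covariances reduce the three logarithms to two. They reach one with the Tsallis entropy, at the cost of a factor at least as large as the number of contexts.

**(ii) Lower Bounds for BOBW Algorithms.** Auer and Chiang (2016) and Lee et al. (2021) prove $\ln^2T$ lower bounds, but for adversarial guarantees stronger than pseudo-regret. We borrow their geometrically growing phases.

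The closest result is in *The Price of Recovery in Linear Bandits under Predictable Drift* (arXiv:2612.50364). It shows that the logarithm of the number of actions in the linear bandit bound of Zhao and Tan (2026) cannot be removed. As in our proof, a random action becomes optimal in one of $\Theta(\ln T)$ windows. There, the change is concealed by centering the losses at the posterior, so the environment depends on the history. Our environments are fixed in advance, as in the model of Li et al., and conceal the change by a different mechanism.

**(iii) Testing and Soft Covering.** Separating harmless from harmful changes is a tolerant testing problem (Parnas et al., 2006). We treat it by soft covering (Wyner, 1975; Han and Verdú, 1993), with a union bound in the spirit of Cuff (2016). The rate in Sec. 4 is that of classical signal detection (Ingster and Suslina, 2003). Sharing noise among the arms of an action follows Kveton et al. (2015).

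**Table 1.** Gap-dependent bounds for $\lambda_{\min}(\Sigma)\asymp1/d$ and $K,d\le T$.

| Reference | Regime | Bound |
|---|---|---|
| Li et al. (2025) | Stochastic, via self-bounding | $\mathcal O(m^{3/2}Kd\ln^3T/\Delta)$ |
| Kveton et al. (2015), $d=1$ | Stochastic | $\Omega(mK\ln T/\Delta)$ |
| Theorem 2.1 | Self-bounding | $\Omega(mKd\min\{d,\ln T\}\ln T/\Delta)$ |
| Theorem 3.1 | Self-bounding | $\mathcal O(mKd\ln^2T/\Delta)$ |
| Theorem 4.1 | Stochastic, independent arms, robust algorithm | $\Omega(\sqrt mKd\ln T/\Delta)$ |

## 2 A Log-Squared Lower Bound for Contextual Combinatorial Semi-Bandits

Fix an action set $\mathcal A\subseteq\{A\in\{0,1\}^K:\|A\|_1\le m\}$ in which every arm occurs. We identify actions with sets of arms.

**Interaction Protocol.** The environment fixes coefficients $\theta_{t,k}\in\mathbb R^d$ before the game. In round $t$, the learner observes an independent context $X_t\sim\mathcal D$ and plays $A_t\in\mathcal A$. For each $k\in A_t$, it observes and suffers $\ell_t(X_t,k)=\langle X_t,\theta_{t,k}\rangle+\varepsilon_{t,k}$. Given $X_t$, the noise vector has mean zero and is independent of the past and of $A_t$.

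**Assumption 1.** We have $\Sigma=\mathbb E[XX^\top]\succ0$, $\|X\|_2\le1$, $\|\theta_{t,k}\|_2\le1$ and $|\ell_t(X_t,k)|\le1$.

Let $u^\star$ be a map from contexts to actions with the smallest expected total loss. The pseudo-regret and the expected number of suboptimal rounds are

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\sum_{k=1}^K\ell_t(X_t,k)\big((A_t)_k-(u^\star(X_t))_k\big),\qquad Q_T=\sum_{t=1}^T\mathbb P\big(A_t\ne u^\star(X_t)\big).$$

An environment satisfies the *$(\Delta,C)$-self-bounding constraint* for a given algorithm if

$$\mathcal R_T\ge\Delta Q_T-C.\tag{1}$$

It is *$\Delta$-gapped* if, in every round and at every context $x$ in the support of $\mathcal D$, the mean loss of each action $A\neq u^\star(x)$ exceeds that of $u^\star(x)$ by at least $\Delta$. Gapped environments satisfy (1) with $C=0$ for every algorithm. They include the stochastic environments with minimum gap $\Delta$.

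We call an algorithm *robust* if $\mathcal R_T\le T^{3/4}$ in every noise-free environment. Algorithms may know $\mathcal A$, $\mathcal D$, $T$, $\Delta$ and $C$. Our lower bounds assume

$$2m\le K\le T^{1/20},\qquad d\le T^{1/200},\qquad T^{-1/20}\le\Delta\le\frac1{400\sqrt d}.\tag{2}$$

We use two action sets. Each has a *safe action* $A^0$ and $G$ disjoint *groups* of $g$ arms, with $gG\ge K-m\ge K/2$.

- The *$m$-set* consists of all sets of exactly $m$ arms. Here $A^0=\{1,\dots,m\}$, and every other arm is a group, so $g=1$.
- The *bundle set* consists of all singletons and $G=\lfloor(K-1)/m\rfloor$ disjoint groups of $g=m$ arms from $\{2,\dots,K\}$. Here $A^0=\{1\}$.

**Theorem 2.1 (Log-squared lower bound).** There are universal constants $c,d_0>0$ with the following property. Assume (2) and $d\ge d_0$. Let $\mathcal A$ be the $m$-set or the bundle set, and put
$$\kappa=gKd\min\{d,\ln T\}\ln T.$$
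There is a context distribution with $\lambda_{\min}(\Sigma)\ge1/(4d)$, depending only on $d$ and $T$, for which the following hold.

(i) Every robust algorithm has $\mathcal R_T\ge c\kappa/\Delta$ in some $\Delta$-gapped environment with $u^\star\equiv A^0$. Its coefficients change at most $\ln T$ times, and the gap of each action stays within a factor $1\pm40\sqrt{\ln T/d}$ of a constant.

(ii) For $0\le C\le T^{1/20}$, every robust algorithm has $\mathcal R_T\ge c\big(\kappa/\Delta+\sqrt{C\kappa/\Delta}\big)$ in some environment satisfying (1).

(iii) Every algorithm, robust or not, has $\mathcal R_T\ge c\kappa/\Delta$ in some environment satisfying (1) with $C=0$.

For fixed $d\ge d_0$ and large $T$, the bound on the bundle set is $\Omega(mKd^2\ln T/\Delta)$. Hence no guarantee under (1) is linear in both $d$ and $\ln T$. Taking $m=1$ gives the same conclusions for $K$-armed linear contextual bandits.

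### 2.1 Regret Analysis

We first need bounded noise with a tractable likelihood. Fix $\epsilon\in(0,1/2]$. For $a\in[-1,1]$, let $\mathsf P_a$ be the law of
$$Y=\xi+\epsilon(1-|\xi|)S,$$
where $\xi$ is uniform on $[-1,1]$ and $S\in\{\pm1\}$ is independent with mean $a$.

**Lemma 2.2 (Noise channel).** The law $\mathsf P_a$ is supported on $[-1,1]$ and has mean $\epsilon a/2$. With $\chi(y)=\operatorname{sign}(y)\mathbf 1[|y|>\epsilon]$,
$$\frac{d\mathsf P_a}{d\mathsf P_0}(y)=1+\epsilon a\chi(y),\qquad \mathrm{KL}(\mathsf P_a\|\mathsf P_{a'})\le\frac{\epsilon^2(a-a')^2}{1-\epsilon|a'|}.$$

Next we choose the contexts. Set
$$L=d-1,\qquad N=\big\lfloor\min\{T^{1/10},e^{L/1000}\}\big\rfloor,\qquad\alpha=\sqrt{6\ln N/L},\qquad\rho(v,w)=\langle v,w\rangle/L.$$
For large $d_0$, we have $N\ge d^{20}$, $\ln N=\Theta(\min\{d,\ln T\})$ and $\alpha\le\min\{1/10,\sqrt{\ln T/d}\}$. Let $\nu$ be the standard Gaussian law on $\mathbb R^L$ conditioned on $[-1,1]^L$.

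**Lemma 2.3 (Codebook).** There are $v^1,\dots,v^N\in[-1,1]^L$, with sign vectors $w^i\in\{\pm1\}^L$ and empirical distribution $\hat\nu$, such that:

(a) $\rho(v^i,w^i)\ge2/5$, and $|\rho(v^i,w^{i'})|\le\alpha$ for $i\ne i'$;

(b) $N^{-1}\sum_i(1,w^i)(1,w^i)^\top\succeq I/2$;

(c) $|\hat\nu(q>0)-\nu(q>0)|\le N^{-1/3}$ for every polynomial $q$ of degree at most five.

Moreover, $\mathcal V=\{v\in[-1,1]^L:\max_i|\rho(v,w^i)|\le\alpha\}$ satisfies $\nu(\mathcal V)\ge1-2N^{-2}$.

Let $\mathcal D$ be uniform on the contexts $x^i=(1,w^i/\sqrt L)/\sqrt2$. They are distinct by (a), and $\lambda_{\min}(\Sigma)\ge1/(4d)$ by (b). We call the elements of $\mathcal V$ *decoys* and write $\nu_0=\nu(\cdot\mid\mathcal V)$. A decoy is nearly orthogonal to every $w^i$, whereas the codeword $v^i$ is aligned with exactly one.

We now define the losses. Put $\epsilon=320\Delta/g\le1/\sqrt d$ and $\Delta_0=(1+40\alpha)\Delta\le5\Delta$.

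- Arm 1 has loss $-\Delta_0$. Any other arm of $A^0$ has loss $-\Delta_0-\Delta$.
- In each round, each group has a *drift vector* $v\in[-1,1]^L$. At context $x^i$, all its arms have loss $-Y/4$ with $Y\sim\mathsf P_{\rho(v,w^i)}$. These draws are independent across groups and rounds.
- Any remaining arm has loss zero.

By Lemma 2.2, the total mean loss of a group at $x^i$ is
$$-40\Delta\,\rho(v,w^i).\tag{3}$$

These environments are mixtures of noise-free ones. Indeed, draw $l$ uniformly from $[L]$ and then a sign $\sigma$ with mean $v_l$. The sign $S=\sigma w^i_l$ has mean $\rho(v,w^i)$, and $-Y/4=\langle x^i,\theta\rangle$ for
$$\theta=-\tfrac{\sqrt2}4\big(\xi,\ \epsilon(1-|\xi|)\sigma\sqrt L\,e_l\big),\qquad\|\theta\|_2\le1.\tag{4}$$
This vector can be drawn before the game. Constant losses are represented through the first coordinate. Averaging over the draws shows that a robust algorithm has $\mathcal R_T\le T^{3/4}$ for every sequence of drift vectors.

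Finally, let $t_j=16^j\lceil T^{9/10}\rceil$. *Phase $j$* is the interval $(t_j,t_{j+1}]$, for $0\le j<J=\lfloor\log_{16}(T/t_0)\rfloor$. Condition (2) forces $T\ge400^{20}$, so $J\ge\ln T/50$. In the *decoy environment*, each group receives an independent drift vector from $\nu_0$ for each phase. Outside the phases, it uses a fixed decoy.

A round *probes* a group if the action contains one of its arms. Fix a group and a phase $j$. Let $\tau$ be the time of the $n$-th probe of this group in this phase, where
$$n=\Big\lfloor\frac{L\ln N}{100\,\epsilon^2}\Big\rfloor,$$
and set $\tau=\infty$ if there is no such probe. Let $Z$ consist of all other drift vectors and the learner's history through round $\min\{\tau,t_{j+1}\}$. Write $\mathbb P_\mu$ for the law obtained when the drift vector $V$ of this group and phase is drawn from $\mu$.

**Lemma 2.4 (Decoys conceal codewords).** For every algorithm and every event $E$ determined by $Z$, we have $\mathbb P_{\hat\nu}(E)\ge\mathbb P_{\nu_0}(E)-1/4$.

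This lemma supplies the second logarithm. The posterior of $V$ under $\nu$ remains strongly log-concave, so each probe reveals only $\mathcal O(\epsilon^2/L)$ nats. Property (c) then shows that a small multiple of $\ln N$ nats does not suffice to recognize a codeword.

**Lemma 2.5 (Cost of rare probing).** If $\mathbb P_{\nu_0}(\tau\le t_{j+1})<1/4$ for some group and phase, then $\mathcal R_T-\Delta Q_T>T^{3/4}$ for some deterministic sequence of drift vectors.

A robust algorithm must therefore probe every group $\Omega(n)$ times in expectation in every phase. Summing these costs gives Theorem 2.1. All proofs are in Appendix A.1.

## 3 A Matching Algorithm with the Shannon Entropy

We now show that Theorem 2.1 is tight, assuming that $\mathcal D$ is known. The ingredients are standard. We use the estimator of Neu and Olkhovskaya (2020) and a learning rate that matches stability and penalty (Ito et al., 2024). Clipping and an optimistic bonus, in the spirit of Dai et al. (2023) and Liu et al. (2023), replace forced exploration. Write $H(a)=-\sum_ka_k\ln a_k$.

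**Algorithm 1 (Clipped FTRL).** Set $\beta_0=1$. For $t=1,\dots,T$:

1. For $\beta>0$, let $\bar A_t^\beta(x)$ minimize $\sum_{s<t}\langle\tilde\ell_s(x),a\rangle-\beta H(a)$ over $a\in\operatorname{conv}(\mathcal A)$. Put $h_t(\beta)=1/T+\mathbb E_{X\sim\mathcal D}H(\bar A^\beta_t(X))$.
2. Let $\beta_t>\beta_{t-1}$ be the smallest solution of $(\beta-\beta_{t-1})\beta h_t(\beta)=dK$. Put $\bar A_t=\bar A_t^{\beta_t}$ and $h_t=h_t(\beta_t)$.
3. Observe $X_t$ and play a random action $A_t$ with mean $\bar A_t(X_t)$.
4. With $\Sigma_{t,k}=\mathbb E_{X\sim\mathcal D}[(\bar A_t(X))_kXX^\top]$, define
$$s_{t,k}(x)=x^\top\Sigma_{t,k}^{-1}x,\qquad z_{t,k}(x)=x^\top\Sigma_{t,k}^{-1}X_t\,\ell_t(X_t,k)(A_t)_k,$$
$$\tilde\ell_{t,k}(x)=\begin{cases}\max\{z_{t,k}(x),-\beta_t\}-s_{t,k}(x)/\beta_t&\text{if }s_{t,k}(x)\le\beta_t,\\-1&\text{otherwise.}\end{cases}$$

**Theorem 3.1 (Matching upper bound).** Let $\Lambda=\ln(3dKT)$ and $\Delta\in(0,1]$. For every action set and context distribution, Algorithm 1 satisfies the following.

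(i) In every environment, $\mathcal R_T\le24\sqrt{mKdT\ln(eK/m)}$.

(ii) Under (1), $\mathcal R_T=\mathcal O\big(mKd\Lambda^2/\Delta+\sqrt{CmKd\Lambda^2/\Delta}\big)$.

(iii) On the $m$-set, $\mathcal R_T=\mathcal O(Kd\Lambda^2/\Delta)$ in every $\Delta$-gapped environment.

The proof is in Appendix A.2. By (i), the algorithm is robust under (2). Hence, in the range of Theorem 2.1 with $d\ge\ln T$, the best guarantee of a robust algorithm under (1), in the worst case over action sets and context distributions, is
$$\Theta\left(\frac{mKd\ln^2T}{\Delta}+\sqrt{\frac{CmKd\ln^2T}{\Delta}}\right).$$
For gapped environments on the $m$-set, it is $\Theta(Kd\ln^2T/\Delta)$.

## 4 The Dependence on $m$ for Independent Arms

The factor $m$ above comes from noise shared within a group. Independent arms are easier for purely stochastic algorithms. Without contexts, Degenne and Perchet (2016, Theorem 2) obtain $\mathcal O(K\ln^2(2m)\ln T/\Delta)+o(\ln T)$ regret on every fixed instance with independent bounded arms. Their actions have exactly $m$ arms, which can be arranged by padding with zero-loss arms. Robust algorithms cannot achieve this rate.

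**Theorem 4.1 (Price of robustness for independent arms).** Assume (2), with any $d\ge1$. Let $\mathcal A$ consist of all subsets of actions in the bundle set. There are a context distribution with $\lambda_{\min}(\Sigma)\ge1/(2d)$ and a stationary environment with independent arms and minimum gap $\Delta$, neither depending on $T$, in which every robust algorithm has
$$\mathcal R_T\ge c\,\frac{\sqrt m\,Kd\ln T}{\Delta}$$
for a universal constant $c>0$.

The proof is in Appendix A.3. For $d=1$ the context is constant, and robustness multiplies the coefficient of $\ln T$ by $\Omega(\sqrt m/\ln^2(2m))$. Zimmert et al. (2019, Sec. 7) ask whether a BOBW semi-bandit algorithm can be instance-optimal in the stochastic regime. For independent arms and general action sets, the answer is no, even up to a constant factor.

## 5 Concluding Remarks and Limitations

For $d\ge\ln T$, the Shannon entropy gives the optimal regret under the self-bounding constraint. Any further improvement must use more about the environment than (1), and it cannot extend to gaps that fluctuate by a relative amount $40\sqrt{\ln T/d}$.

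Four limitations remain. First, Theorem 2.1 does not exclude a single logarithm on exactly stationary instances, or on their corruptions with a bounded budget. Second, we have no matching upper bound for $d\ll\ln T$ or for Theorem 4.1. Third, Algorithm 1 needs exact expectations under $\mathcal D$, whereas Li et al. use samples, and we make no claim about its running time. Finally, the constants and the exponents in (2) are far from optimized, so the lower bounds are statements about rates.

## A Appendix

### A.1 Proofs and Auxiliary Results for Section 2

We use two classical results.

- **Brascamp–Lieb inequality** (Brascamp and Lieb, 1976). If $V$ has density proportional to $e^{-\|v\|_2^2/2}\phi(v)$ with $\phi\ge0$ log-concave, then $\operatorname{Var}\langle V,w\rangle\le\|w\|_2^2$ for all $w$.
- **Vapnik–Chervonenkis inequality** (Devroye et al., 1996, Chapters 12–13). Let $q$ range over a vector space of functions of dimension at most $D$, and let $\hat\nu$ be the empirical law of $N$ independent samples from $\nu$. Then $\sup_q|\hat\nu(q>0)-\nu(q>0)|>\eta$ with probability at most $8(N+1)^De^{-N\eta^2/32}$.

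**Proof of Lemma 2.2.** Given $S=s$, the map $\xi\mapsto Y$ sends $[-1,0]$ affinely onto $[-1,\epsilon s]$ and $[0,1]$ affinely onto $[\epsilon s,1]$. The conditional density of $Y$ is therefore
$$\frac{1+\epsilon s\operatorname{sign}(y)}{2(1-\epsilon^2)}\quad\text{for }\epsilon<|y|\le1,\qquad\frac1{2(1+\epsilon)}\quad\text{for }|y|<\epsilon.$$
Averaging over $S$ gives the likelihood ratio. The mean follows from $\mathbb E(1-|\xi|)=1/2$. Finally, the KL divergence is at most the chi-square divergence
$$\epsilon^2(a-a')^2\int\frac{\chi(y)^2}{1+\epsilon a'\chi(y)}\,\mathsf P_0(dy)\le\frac{\epsilon^2(a-a')^2}{1-\epsilon|a'|}.\qquad\square$$

**Proof of Lemma 2.3.** Draw $v^1,\dots,v^N$ independently from $\nu$. Their coordinates are independent and symmetric, with
$$\mathbb E|v^i_l|=\frac{1-e^{-1/2}}{\int_0^1e^{-x^2/2}dx}>0.45.$$
By Hoeffding's inequality, $\rho(v^i,w^i)=\|v^i\|_1/L$ is below $2/5$ with probability at most $e^{-L/200}$. Likewise, for each fixed $w\in\{\pm1\}^L$,
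$$\nu\big(|\rho(\cdot,w)|>\alpha\big)\le2e^{-L\alpha^2/2}=2N^{-3}.$$
This proves the claim about $\mathcal V$ for every codebook. It also shows that (a) fails with probability at most $Ne^{-L/200}+2/N$.

The matrix in (b) has unit diagonal, and each other entry is an average of $N$ independent fair signs. All these entries are at most $1/(2d)$ in absolute value, except with probability $2d^2e^{-N/(8d^2)}$. Gershgorin's theorem then gives (b).

Polynomials of degree at most five in $L$ variables form a space of dimension at most $d^5$. Hence (c) fails with probability at most $8(N+1)^{d^5}e^{-N^{1/3}/32}$.

Since $d^{20}\le N\le e^{L/1000}$, these failure probabilities sum to less than one when $d_0$ is large. $\square$

**Proof of Lemma 2.4.** The vector $V$ affects $Z$ only through the at most $n$ recorded probes. Let $w_s$ be the sign vector of the context at the $s$-th probe, and let $Y_s$ be the observation. Under $\mathbb P_\nu$, the posterior density of $V$ with respect to $\nu$ is
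$$f_Z(v)\propto\prod_s\big(1+\epsilon\chi(Y_s)\rho(v,w_s)\big).\tag{5}$$
The learner's action probabilities cancel in Bayes' rule. Equivalently, $f_Z(v)$ is the likelihood ratio of $Z$ under $V=v$ against $Z$ under $\mathbb P_\nu$. Thus
$$\mathbb P_{\hat\nu}(E)=\mathbb E_\nu\Big[\mathbf 1_E\int f_Z\,d\hat\nu\Big].\tag{6}$$

*Step 1: the posterior is rarely concentrated.* Every factor in (5) is positive and affine on the cube, and hence log-concave. By the Brascamp–Lieb inequality, the conditional variance of $\rho(V,w_s)$ just before the $s$-th observation is at most $1/L$.

The law $\mathsf P_a$ is affine in $a$. The predictive law of $Y_s$ is therefore $\mathsf P_{\bar a}$, where $\bar a$ is the conditional mean of $\rho(V,w_s)$. By Lemma 2.2, each probe contributes at most $2\epsilon^2/L$ to the mutual information. All other components of $Z$ are conditionally independent of $V$ given the past. The chain rule gives
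$$\mathbb E_\nu\ln f_Z(V)=I(V;Z)\le\frac{2n\epsilon^2}L\le\frac{\ln N}{50}.$$
The negative part of $\ln f_Z(V)$ has mean at most $1/e$, because $f\ln(1/f)\le1/e$. With $M=N^{1/4}$ and $d_0$ large, Markov's inequality yields
$$\mathbb P_\nu\big(f_Z(V)>M\big)\le\frac{\ln N/50+1}{\ln N/4}\le\frac1{10}.\tag{7}$$

*Step 2: the codebook captures every truncated posterior.* For $|z|\le1/2$, the degree-five Taylor polynomial of $\ln(1+z)$ has error at most $|z|^6$. Since $\epsilon^2\le1/L$ and $\ln N\le L$, we have $n\epsilon^6\le0.01$. By (5), for every value of $Z$ there is a polynomial $q$ of degree at most five with $|\ln f_Z-q|\le0.01$ on the cube.

For any probability measure $\mu$,
$$\int\min\{e^q,M\}\,d\mu=\int_0^M\mu(q>\ln r)\,dr.$$
By Lemma 2.3(c), these integrals for $\hat\nu$ and $\nu$ differ by at most $MN^{-1/3}=N^{-1/12}$. Consequently,
$$\int f_Z\,d\hat\nu\ge e^{-0.01}\int\min\{e^q,M\}\,d\hat\nu\ge e^{-0.02}\int f_Z\mathbf 1[f_Z\le M]\,d\nu-N^{-1/12}.$$
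This holds for every $Z$, so it does not matter that the learner knows the codebook.

*Step 3: conclusion.* Substituting into (6) and using (7) gives
$$\mathbb P_{\hat\nu}(E)\ge e^{-0.02}\,\mathbb P_\nu\big(E,\ f_Z(V)\le M\big)-N^{-1/12}\ge\mathbb P_\nu(E)-0.12-N^{-1/12}.$$
Finally, $\mathbb P_\nu(E)\ge\mathbb P_{\nu_0}(E)-2N^{-2}$ by Lemma 2.3. The claim follows for large $d_0$. $\square$

**Proof of Lemma 2.5.** Draw $i$ uniformly from $[N]$. Modify the decoy environment by giving the chosen group the drift vector $v^i$ in all rounds after $t_j$. Then $Z$ has law $\mathbb P_{\hat\nu}$, and Lemma 2.4 gives $\mathbb P(\tau>t_{j+1})\ge1/2$.

Let $A'$ be obtained from $A^0$ by replacing arm 1 with the chosen group. Let $u'$ play $A'$ at $x^i$ and $A^0$ elsewhere. From (3) and Lemma 2.3(a), the mean losses have three properties.

1. At contexts other than $x^i$, the action $A^0$ beats every other action by at least $\Delta$ in every round.
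2. At $x^i$ and for $t\le t_j$, the action $A^0$ is optimal, and $A'$ is worse by at most $\Delta_0+4\Delta\le9\Delta$.
3. At $x^i$ and for $t>t_j$, the group has total mean loss at most $-16\Delta$. Hence $A'$ beats every other action by at least $\Delta$. It beats every action that avoids the group by at least $16\Delta-\Delta_0\ge11\Delta$.

Since $T-t_j\ge15t_j$, these properties imply $u^\star=u'$.

Let $r_t$ be the mean loss of $A_t$ minus that of $u'(X_t)$, reduced further by $\Delta\mathbf 1[A_t\ne u'(X_t)]$. For fixed drift vectors, $\mathbb E\sum_tr_t=\mathcal R_T-\Delta Q_T$. In case 2 we have $r_t\ge-10\Delta$. In cases 1 and 3 we have $r_t\ge0$, and in case 3 we have $r_t\ge10\Delta$ unless the round is a probe.

The context $X_t$ is independent of $i$ and of the event $\{\tau\ge t\}$. The expected number of rounds in phase $j$ with $t\le\tau$ and $X_t=x^i$ is therefore at least $15t_j/(2N)$. At most $n$ of them are probes. By (2),
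$$n\le d^2K^2/\Delta^2\le T^{4/5}\le t_j/N.$$
Averaging also over the drift vectors, we obtain
$$\mathbb E\sum_tr_t\ge10\Delta\Big(\frac{15t_j}{2N}-n-\frac{t_j}N\Big)\ge\frac{55\Delta t_j}N>T^{3/4}.$$
Some realization of the drift vectors attains at least this average. $\square$

**Proof of Theorem 2.1.** By (3), every realization of the decoy environment is $\Delta$-gapped with $u^\star\equiv A^0$, and the regret of a round is at least $\Delta$ times the number of groups probed. The coefficients change at most $J+1\le\ln T$ times. An action meeting $r$ groups would have gap at least $r\Delta_0$ with zero drift, and decoys alter this by at most $40r\alpha\Delta$. This gives the stated bound on fluctuations.

Suppose that $\mathbb P_{\nu_0}(\tau\le t_{j+1})\ge1/4$ for every group and phase. The regret averaged over the decoys is then at least
$$\Delta\,GJ\,\frac n4=\Omega\Big(\Delta\cdot\frac Kg\cdot\ln T\cdot\frac{g^2d\ln N}{\Delta^2}\Big)=\Omega(\kappa/\Delta),$$
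and some realization attains it. Otherwise, Lemma 2.5 provides an environment that satisfies (1) with $C=0$ and has $\mathcal R_T>T^{3/4}\ge\kappa/\Delta$. This proves (iii). The second alternative is impossible for a robust algorithm by (4), which proves (i).

For (ii), we rescale the gap, as in Ito (2021). If $C\le\kappa/\Delta$, part (i) suffices. Otherwise, set $\Delta'=\sqrt{\kappa\Delta/C}\in[T^{-1/20},\Delta]$. Part (i) gives a $\Delta'$-gapped environment with regret $\Omega(\kappa/\Delta')=\Omega(\sqrt{C\kappa/\Delta})$. If $\Delta Q_T\le C$, it satisfies (1) and we are done.

If not, let $Q_s$ denote the expected number of suboptimal rounds up to time $s$, and take the largest $s$ with $\Delta Q_s\le C$. Then $Q_s>C/\Delta-1\ge C/(2\Delta)$. After round $s$, switch to any $\Delta$-gapped environment with optimal action $A^0$. In the resulting environment,
$$\mathcal R_T\ge\Delta'Q_s+\Delta(Q_T-Q_s).$$
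The right-hand side is at least $\Delta Q_T-C$, and also at least $\frac12\sqrt{C\kappa/\Delta}$. This proves (ii). $\square$

### A.2 Proofs and Auxiliary Results for Section 3

The algorithm is well defined. By strict convexity, $\bar A_t^\beta(x)$ is unique and continuous in $\beta$. Thus $h_t(\cdot)\ge1/T$ is continuous, and Step 2 has a solution. The entropy has infinite slope at zero, so all coordinates of $\bar A_t(x)$ are positive and $\Sigma_{t,k}\succ0$.

Write $\mathbb E_t$ for the expectation given the first $t-1$ rounds. Put $\bar H=m\ln(eK/m)\in[1,K]$, which bounds $H$ on $\operatorname{conv}(\mathcal A)$.

**Lemma A.1 (Bias and variance).** For all $t$, $k$ and $x$, we have $\tilde\ell_{t,k}(x)\ge-2\beta_t$ and
$$0\le\langle x,\theta_{t,k}\rangle-\mathbb E_t\tilde\ell_{t,k}(x)\le\frac{2s_{t,k}(x)}{\beta_t},\qquad\mathbb E_t\tilde\ell_{t,k}(x)^2\le4s_{t,k}(x).$$

**Proof.** Drop the indices and put $\mu=\langle x,\theta\rangle\in[-1,1]$. The lower bound on $\tilde\ell$ follows from $\beta\ge1$. If $s>\beta$, then $\tilde\ell=-1$ and the other claims are immediate.

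Suppose $s\le\beta$. By the definition of $\Sigma_{t,k}$, we have $\mathbb E_tz=\mu$ and $\mathbb E_tz^2\le s$. Since $0\le\max\{z,-\beta\}-z\le z^2/(4\beta)$, it follows that $\mu-s/\beta\le\mathbb E_t\tilde\ell\le\mu$. Moreover, $\mathbb E_t\tilde\ell^2\le2s+2s^2/\beta^2\le4s$. $\square$

**Lemma A.2 (Regret decomposition).** We have $\mathcal R_T\le\bar H+8\,\mathbb E\sum_tdK/\beta_t$.

**Proof.** Fix $x$ and suppress it. Define
$$\Phi_t=\min_{a\in\operatorname{conv}(\mathcal A)}\Big\{\sum_{s\le t}\langle\tilde\ell_s,a\rangle-\beta_tH(a)\Big\}.$$
Let $D$ be the Bregman divergence of $-H$. First-order optimality of $\bar A_t$ gives
$$\Phi_t\ge\Phi_{t-1}-(\beta_t-\beta_{t-1})H(\bar A_t)+\langle\tilde\ell_t,\bar A_t\rangle-\sup_{a\ge0}\big\{\langle\tilde\ell_t,\bar A_t-a\rangle-\beta_tD(a,\bar A_t)\big\}.$$
With $y_k=\tilde\ell_{t,k}/\beta_t\ge-2$, the supremum equals
$$\beta_t\sum_k(\bar A_t)_k(e^{-y_k}-1+y_k)\le\frac5{4\beta_t}\sum_k(\bar A_t)_k\tilde\ell_{t,k}^2.$$
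We have $\Phi_0\ge-\bar H$ and $\Phi_T\le\sum_t\langle\tilde\ell_t,u^\star\rangle$. Summing over $t$ yields
$$\sum_t\langle\tilde\ell_t,\bar A_t-u^\star\rangle\le\bar H+\sum_t(\beta_t-\beta_{t-1})H(\bar A_t)+\sum_t\frac5{4\beta_t}\sum_k(\bar A_t)_k\tilde\ell_{t,k}^2.$$

Now take expectations and integrate over $x\sim\mathcal D$. Note that $\mathbb E_X\sum_k(\bar A_t(X))_ks_{t,k}(X)=dK$. By Lemma A.1, the last term contributes at most $5dK/\beta_t$ per round, and replacing the estimates by the mean losses costs at most $2dK/\beta_t$. The middle term contributes at most $(\beta_t-\beta_{t-1})h_t=dK/\beta_t$. $\square$

**Proof of Theorem 3.1.** Step 2 implies $dK/h_t\le\beta_t^2-\beta_{t-1}^2\le2dK/h_t$, and we have $1/T\le h_t\le2\bar H$. Hence
$$\beta_t\ge\sqrt{dKt/(2\bar H)},\qquad\ln\beta_T\le\Lambda.$$
The first bound and Lemma A.2 give $\mathcal R_T\le\bar H+16\sqrt{2dK\bar HT}$, which proves (i).

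For the other parts, Step 2 and the Cauchy–Schwarz inequality give
$$\sum_t\frac{dK}{\beta_t}=\sum_t\sqrt{dKh_t\,\frac{\beta_t-\beta_{t-1}}{\beta_t}}\le\sqrt{dK\Lambda\sum_th_t}.$$
Let $u$ be binary, and put $r_k=|a_k-u_k|$ and $r=\sum_kr_k$. Since $-a\ln a\le1-a$,
$$H(a)\le\sum_kr_k\ln(e/r_k)\le r\ln(eK/r).$$
Define $W=\mathbb E\sum_t\|A_t-u^\star(X_t)\|_1$. As $u^\star$ is binary, $W$ also equals $\mathbb E\sum_t\|\bar A_t(X_t)-u^\star(X_t)\|_1$. Jensen's inequality gives
$$\mathbb E\sum_th_t\le1+W\ln(eKT/W)\le(W+2)\Lambda,$$
and therefore
$$\mathcal R_T\le K+8\Lambda\sqrt{dK(W+2)}.$$
If $\mathcal R_T\ge\gamma W-C$ for some $\gamma\in(0,1]$, substituting $W\le(\mathcal R_T+C)/\gamma$ and solving for $\mathcal R_T$ yields
$$\mathcal R_T=\mathcal O\big(dK\Lambda^2/\gamma+\Lambda\sqrt{dKC/\gamma}\big).$$

Since $W\le2mQ_T$, constraint (1) allows $\gamma=\Delta/(2m)$, which proves (ii). On the $m$-set, an action at distance $2r$ from $u^\star(x)$ arises from $r$ disjoint swaps. Each swap costs at least $\Delta$ in a gapped environment. Thus $\gamma=\Delta/2$ and $C=0$ are allowed, which proves (iii). $\square$

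### A.3 Proofs and Auxiliary Results for Section 4

**Proof of Theorem 4.1.** We keep the groups of the bundle set and the phases of Sec. 2.1. Put
$$B=\max\{1,d-1\},\qquad\epsilon=\frac{128\Delta}m,\qquad n=\Big\lfloor\frac1{8\sqrt m\,\epsilon^2}\Big\rfloor.$$
By (2), we have $m^{3/2}/(2^{18}\Delta^2)\le n\le t_0/B$.

*The environments.* For $d\ge2$, let $X=(1,we_b)/\sqrt2$ with $(b,w)$ uniform on $[B]\times\{\pm1\}$. For $d=1$, let $X=1$ and $b=w=1$. In both cases $\lambda_{\min}(\Sigma)\ge1/(2d)$.

In the stationary environment, arm 1 has loss $-\Delta$. Each arm in a group has an independent loss $-Y/4$ with $Y\sim\mathsf P_0$, and all remaining arms have loss zero. Every action other than $\{1\}$ has gap $\Delta$.

Fix a group, an index $b$ and a phase $j$. A probe is now a round of this phase in which the context has index $b$ and the action meets the group. Let $\tau$ be the time of the $n$-th probe.

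For $v\in\{\pm1\}^m$, define an alternative environment. During phase $j$ and at contexts with index $b$, arm $k$ of the group uses $\mathsf P_{v_kw}$ instead of $\mathsf P_0$. After the phase, all losses are zero.

These environments are again mixtures of noise-free ones. For $d=1$ this is immediate. For $d\ge2$, give each group arm the coefficient $-\frac{\sqrt2}4(\xi,\epsilon(1-|\xi|)\sigma)$, with fresh $\xi$ and fresh fair signs $\sigma\in\{\pm1\}^B$, except that $\sigma_b=v_k$ for the modified arms and rounds. Robustness therefore applies to every alternative.

*Indistinguishability.* Let $\mathbb P_0$ be the law of the history through round $\min\{\tau,t_{j+1}\}$ in the stationary environment. Let $\mathbb P_1$ be its law when $v$ is uniform. The likelihood factorizes over arms, so the posterior of $v$ is a product measure.

Let $\mu_{k,s}$ be the posterior mean of $v_k$ after $s$ probes, frozen if the phase ends earlier. Under $\mathbb P_1$, it is a martingale starting at zero. Observing arm $k$ maps $\mu$ to $(\mu+z)/(1+\mu z)$ with $z=\epsilon w\chi(Y)$, which is a change of at most $2\epsilon$. Hence $\mathbb E_1\mu_{k,s}^2\le4s\epsilon^2$.

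At the next probe, the observed arms of the group are conditionally independent with laws $\mathsf P_{\mu_{k,s}w}$. The chain rule and Lemma 2.2 give
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\epsilon^2\sum_{s<n}\sum_{k=1}^m\mathbb E_1\mu_{k,s}^2\le2mn^2\epsilon^4.$$
By Pinsker's inequality, the total variation distance is at most $\sqrt m\,n\epsilon^2\le1/8$.

*Regret in the alternatives.* Suppose that $\mathbb P_0(\tau\le t_{j+1})<1/8$. Then $\mathbb P_1(\tau\le t_{j+1})\le1/4$. The context $X_t$ is independent of the event $\{\tau<t\}$, so the expected number of probes in the whole phase is at most
$$n+\frac{15t_j}{4B}\le\frac{19t_j}{4B}.$$
Compared with always playing arm 1, the learner's mean gain is at most $\epsilon m/8=16\Delta$ in a probe and is nonpositive otherwise. Its expected total gain is thus at most $76\Delta t_j/B$.

Consider the map that plays $\{k:v_kw=1\}$ at contexts with index $b$, and arm 1 elsewhere. Averaged over $v$, its gain over arm 1 is
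$$\frac{15t_j}B\cdot\frac{\epsilon m}{16}-\frac{16t_j}B\,\Delta=\frac{104\Delta t_j}B.$$
Some alternative therefore has regret at least $28\Delta t_j/B>T^{3/4}$, contradicting robustness.

*Conclusion.* In the stationary environment, each of the $GBJ$ triples of group, index and phase receives at least $n/8$ probes in expectation. A round is a probe for at most one triple, and each probe costs $\Delta$. Hence
$$\mathcal R_T\ge\frac{\Delta\,GBJ\,n}8=\Omega\Big(\frac{\sqrt m\,Kd\ln T}\Delta\Big).\qquad\square$$
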